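# Approximate Regularization Paths for Hankel Nuclear Norm Minimization Using Dimension-Free Singular Value Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Model order reduction by Hankel nuclear norm minimization depends on a regularization parameter, which is chosen by inspecting the singular values along the regularization path. Blomberg, Rojas and Wahlberg showed that $n\|g_o\|_2^2/\varepsilon$ evaluations suffice to track these values within squared error $\varepsilon$, for an impulse response $g_o$ of length $n$. We reduce this number to $O(1+\|\mathcal H(g_o)\|_*/\sqrt\varepsilon)$, where $\mathcal H(g_o)$ is the Hankel matrix and the constant is absolute. For a fixed stable system of finite order the bound does not grow with $n$, and it is optimal in $\varepsilon$ among piecewise constant approximations. The proof shows that a small subgradient forces a finite Hankel matrix to have exactly low rank and poles away from the unit circle.

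## 1. Introduction

The order of a linear system is the rank of its Hankel matrix, and the nuclear norm $\|\cdot\|_*$ is the standard convex substitute for the rank [1]. Let $n=2p-1$ and $\mathcal H(g):=(g_{i+j})_{0\le i,j<p}$ for $g\in\mathbb R^n$. Given a nonzero impulse response $g_o\in\mathbb R^n$, consider

$$\underset{g}{\text{minimize}}\ \ f(g):=\|\mathcal H(g)\|_*\qquad\text{subject to}\ \ \|g-g_o\|_2\le\lambda, \tag{1}$$

where $0\le\lambda\le\lambda_{\max}:=\|g_o\|_2$. We denote the solution by $g^\lambda$, its cost by $J_\lambda$, and the ordered singular values of $\mathcal H(g^\lambda)$ by $\sigma^\lambda$. The largest cost is $J^{\max}:=\|\mathcal H(g_o)\|_*$. The formulation used in [2],

$$\underset{g}{\text{minimize}}\ \ \|g-g_o\|_2\qquad\text{subject to}\ \ f(g)\le J, \tag{2}$$

traces the same path: its solution for $J=J_\lambda$ is $g^\lambda$.

Each evaluation is costly, so the path is computed on a grid and held constant between grid points. Replacing $g^\nu$ by $g^\lambda$ causes the singular value error

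$$\sum_{i=1}^p(\sigma_i^\lambda-\sigma_i^\nu)^2. \tag{3}$$

Blomberg, Rojas and Wahlberg [3] bound (3) by $n(\nu^2-\lambda^2)$ for $\nu>\lambda$. They deduce that $\lfloor n\|g_o\|_2^2/\varepsilon\rfloor$ evaluations keep it within $\varepsilon$ along the whole path.

For the objective gap of penalized problems, grids with $O(\varepsilon^{-1/2})$ points were obtained by Mairal and Yu [4] for the Lasso, and in greater generality by Giesen et al. [5] and Ndiaye et al. [6]. By strong convexity, such a gap controls the Euclidean error in $g$. To reach (3) from there one uses, as in [3], the first chain in

$$\|g\|_2\le\|\mathcal H(g)\|_F\le\sqrt p\,\|g\|_2,\qquad \|g\|_2\le f(g)\le p\|g\|_2. \tag{4}$$

This multiplies the size of the grid by $\sqrt p$. Hence all of these guarantees deteriorate as more samples of the same system are retained.

The contribution of this paper is a bound on (3) in which the dimension does not appear (Theorem 2.2). It leads to an algorithm with

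$$O\!\left(1+J^{\max}/\sqrt\varepsilon\right)$$

evaluations of (2), whereas every grid needs at least $\|\mathcal H(g_o)\|_F/(2\sqrt\varepsilon)$ points (Theorem 3.1). If only (1) may be evaluated, an additive term $\log_2p$ appears (Theorem 3.2). The key step is Theorem 2.1, which replaces the factor $\sqrt p$ in (4) by the norm of a subgradient.

## 2. Error bounds for approximation of (1)

### 2.1. Subgradients of the cost

If $g\ne0$ and $y\in\partial f(g)$, then $\langle y,g\rangle=f(g)$ and $\langle y,\cdot\rangle\le f$. By (4), $1\le\|y\|_2\le p$.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $g,\tilde g\in\mathbb R^n$ be nonzero, and suppose that each of $\partial f(g)$ and $\partial f(\tilde g)$ contains a vector of Euclidean norm at most $R$. Then*

$$\operatorname{rank}\mathcal H(g)\le C_0R^2,\qquad \|\mathcal H(g-\tilde g)\|_F^2\le C_0R^2\|g-\tilde g\|_2^2. \tag{5}$$

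*Proof.* See the Appendix. ∎

Let $0<\lambda<\lambda_{\max}$. A solution of (1) is nonzero, so the optimality conditions give $t_\lambda>0$ with

$$(g_o-g^\lambda)/t_\lambda\in\partial f(g^\lambda),\qquad \|g_o-g^\lambda\|_2=\lambda.$$

The solution is unique, since the solutions form a convex subset of a sphere. Pairing the subgradient with $g^\lambda$ gives $t_\lambda=\langle g_o-g^\lambda,g^\lambda\rangle/J_\lambda$. Define

$$R_\lambda:=\frac{\lambda}{t_\lambda},\qquad E_\lambda:=J_\lambda+\frac{\lambda R_\lambda}{2},\qquad G_\lambda:=\lambda-\lambda_{\max}\ln R_\lambda. \tag{6}$$

Thus $R_\lambda\in[1,p]$ is the norm of the subgradient. The same optimality condition shows that

$$E_\lambda=\min_g\Big\{f(g)+\frac{\|g-g_o\|_2^2}{2t_\lambda}\Big\}\in[0,J^{\max}]. \tag{7}$$

At the endpoints we set $R_0=p$, $E_0=J^{\max}$, $R_{\lambda_{\max}}=1$ and $E_{\lambda_{\max}}=0$, and define $G$ by (6).

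### 2.2. Bound on cost function approximation error

The upper bound in (8) below is the cost bound of [3] for the subgradient just chosen. Inequality (10) is a classical resolvent estimate, cf. [7].

**Lemma 2.1.** *Let $0<\lambda<\mu<\lambda_{\max}$, $d=g^\lambda-g^\mu$, $s=t_\lambda$ and $t=t_\mu$. Then*

$$R_\mu(\mu-\lambda)\le J_\lambda-J_\mu\le R_\lambda(\mu-\lambda), \tag{8}$$

$$R_\lambda^2\|d\|_2^2\le\frac{2t}{s}(J_\lambda-J_\mu)(E_\lambda-E_\mu), \tag{9}$$

$$\|d\|_2^2\le(\mu^2-\lambda^2)\frac{t-s}{t+s}. \tag{10}$$

*On $[0,\lambda_{\max}]$ the path is continuous, $J$ is strictly decreasing, $R$ and $E$ are nonincreasing, $G$ is increasing, and (8) remains valid.*

*Proof.* The subgradient inequalities at $g^\mu$ and $g^\lambda$ read

$$\frac{\mu^2-\lambda^2+\|d\|_2^2}{2t}\le J_\lambda-J_\mu\le\frac{\mu^2-\lambda^2-\|d\|_2^2}{2s}.$$

Since $\|d\|_2\ge\mu-\lambda$, they imply (8). Comparing the outer terms gives (10), and in particular $t>s$. Eliminating $\mu^2-\lambda^2$ gives $\|d\|_2^2\le(t-s)(J_\lambda-J_\mu)$. Inserting $g^\lambda$ in the minimization (7) for $E_\mu$ gives

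$$E_\lambda-E_\mu\ge\frac{\lambda^2}{2}\Big(\frac1s-\frac1t\Big)=\frac{s}{2t}R_\lambda^2(t-s).$$

The last two inequalities imply (9).

Continuity in the interior follows from (10). At the endpoints it follows from $\|g^\lambda-g_o\|_2\le\lambda$ and $J_\lambda\le(1-\lambda/\lambda_{\max})J^{\max}$. The remaining assertions follow from the inequalities above and the endpoint conventions. ∎

### 2.3. Bound on singular value approximation error

**Theorem 2.2.** *For $0\le\lambda\le\nu\le\mu\le\lambda_{\max}$,*

$$\sum_{i=1}^p(\sigma_i^\lambda-\sigma_i^\nu)^2\le\min\big\{2C_0(J_\lambda-J_\mu)(E_\lambda-E_\mu),\ \ p(\mu-\lambda)(G_\mu-G_\lambda)\big\}. \tag{11}$$

*The same bound holds for $\|\mathcal H(g^\lambda-g^\nu)\|_F^2$.*

*Proof.* By Mirsky's inequality $\|\sigma(X)-\sigma(X')\|_2\le\|X-X'\|_F$, it suffices to prove the last assertion. By monotonicity and continuity we may assume $0<\lambda<\nu=\mu<\lambda_{\max}$.

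Fix $\zeta>0$. Since $t_\lambda$ is positive and continuous in $\lambda$, there is a partition $(\nu_j)$ of $[\lambda,\mu]$ with $t_{\nu_{j+1}}\le(1+\zeta)t_{\nu_j}$. Theorem 2.1 with $R=R_{\nu_j}$, followed by (9), gives

$$\|\mathcal H(g^{\nu_j}-g^{\nu_{j+1}})\|_F\le\big[2C_0(1+\zeta)(J_{\nu_j}-J_{\nu_{j+1}})(E_{\nu_j}-E_{\nu_{j+1}})\big]^{1/2}.$$

Summing, applying the Cauchy–Schwarz inequality and letting $\zeta\to0$ yields the first bound.

For the second bound, note that

$$\frac{t_\mu-t_\lambda}{t_\mu+t_\lambda}=\tanh\Big(\frac12\ln\frac\mu\lambda+\frac12\ln\frac{R_\lambda}{R_\mu}\Big)\le\frac{\mu-\lambda}{\mu+\lambda}+\frac12\ln\frac{R_\lambda}{R_\mu}.$$

Hence (10) gives $\|g^\lambda-g^\mu\|_2^2\le(\mu-\lambda)(G_\mu-G_\lambda)$, and (4) completes the proof. ∎

**Remark 2.1.** Summing the first bound over any partition shows that the curves $\mathcal H(g^\lambda)$ and $\sigma^\lambda$ have length at most $\sqrt{2C_0}\,J^{\max}$.

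## 3. Algorithms

### 3.1. Model order reduction

Suppose that $g_o$ consists of the first $n$ impulse response coefficients of a stable system of order $r$. Then $\mathcal H(g_o)$ is a corner of the infinite Hankel matrix of the system. For every $n$, therefore, $J^{\max}$ is at most the sum of the Hankel singular values of the system, and

$$J^{\max}\le\sqrt r\,\|\mathcal H(g_o)\|_F. \tag{12}$$

For arbitrary $g_o$ and $\lambda>0$, (5) and (8) also bound the rank that the heuristic returns:

$$\operatorname{rank}\mathcal H(g^\lambda)\le C_0\,(J^{\max}-J_\lambda)^2/\lambda^2.$$

### 3.2. The algorithms

Each bound in (11) is a multiple of the product of the increments of two monotone quantities $a$ and $b$. We prescribe the values of $a$, and refine wherever $b$ turns out to change much. Algorithm 1 uses $(a,b)=(J,E)$ and evaluates (2). Algorithm 2 uses $(a,b)=(\lambda,G)$ and evaluates (1). Let $A$ and $B$ be the total variations of $a$ and $b$ on $[0,\lambda_{\max}]$.

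> **Algorithms 1 and 2.** Approximate regularization paths in two passes.
>
> **Input:** $g_o$ and an integer $N\ge1$.
>
> 1. Divide the range of $a$ into $N$ equal parts, and evaluate at the interior division points.
> 2. For each part, compute the increment $\Delta b$ and set $k=\max\{1,\lceil N|\Delta b|/B\rceil\}$. Divide the part into $k$ pieces of equal length in $a$, and evaluate at the new points.
>
> **Output:** on each resulting $\lambda$-interval, the solution at its left endpoint.

The numbers $k$ sum to at most $2N$. Hence there are $M\le2N$ grid points, counting $\lambda=0$, and $M-1$ evaluations. On each final interval,

$$|\Delta a|\,|\Delta b|\le\frac{A}{Nk}\cdot\frac{kB}{N}=\frac{AB}{N^2}. \tag{13}$$

#### 3.2.1. Number of evaluations for Algorithm 1

**Theorem 3.1.** *For every $n$, $g_o$ and $\varepsilon>0$, Algorithm 1 with $N=\lceil\sqrt{2C_0/\varepsilon}\,J^{\max}\rceil$ keeps the error (3) within $\varepsilon$ on the whole path, using*

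$$M_{\mathrm{Alg1}}\le2\Big\lceil\sqrt{2C_0}\,\frac{\|\mathcal H(g_o)\|_*}{\sqrt\varepsilon}\Big\rceil$$

*grid points. Conversely, every piecewise constant approximation of $\sigma^\lambda$ with this accuracy takes at least $\|\mathcal H(g_o)\|_F/(2\sqrt\varepsilon)$ values.*

*Proof.* Here $A=B=J^{\max}$, so (11) and (13) give the upper bound. By continuity, $\|\sigma^\lambda\|_2$ takes every value in $[0,\|\mathcal H(g_o)\|_F]$. A ball of radius $\sqrt\varepsilon$ accounts for a subinterval of length at most $2\sqrt\varepsilon$, which gives the lower bound. ∎

By (12), Algorithm 1 is within a factor $O(\sqrt r)$ of the best grid for every system of order $r$, uniformly in $n$, $\varepsilon$ and the pole locations.

**Theorem 3.2.** *The same accuracy can be reached with at most $3\sqrt{2C_0/\varepsilon}\,J^{\max}+\log_2p$ evaluations of (1) alone.*

*Proof.* Put $\eta=\sqrt{\varepsilon/(2C_0)}$. In the first pass we step according to the cost bound, as in [3]:

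$$\lambda_0=0,\qquad\lambda_{i+1}=\min\{\lambda_i+\eta/R_{\lambda_i},\ \lambda_{\max}\}.$$

By (8), each step except the last either reduces $R$ by a factor of at least two or lowers $J$ by at least $\eta/2$. Since $1\le R\le p$, there are at most $2J^{\max}/\eta+\log_2p+1$ intervals.

Divide each interval into $k=\max\{1,\lceil|\Delta E|/\eta\rceil\}$ pieces of equal length in $\lambda$. This adds at most $J^{\max}/\eta$ points. On each piece $|\Delta J|\le\eta/k$ and $|\Delta E|\le k\eta$, so (11) is at most $2C_0\eta^2=\varepsilon$. Only the interior division points require an evaluation. ∎

#### 3.2.2. Number of evaluations for Algorithm 2

The next bound has the dimension dependence of the general theory discussed in Section 1, but its constant is small.

**Theorem 3.3.** *Algorithm 2 keeps (3) within $\varepsilon$ with $M_{\mathrm{Alg2}}\le2N$ grid points, where*

$$N=\Big\lceil\|g_o\|_2\sqrt{p(1+\ln p)/\varepsilon}\,\Big\rceil.$$

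*Proof.* Use (11) and (13) with $A=\lambda_{\max}$ and $B=\lambda_{\max}(1+\ln p)$. ∎

## 4. Implementation

The quantities in (6) are computed from the primal solution alone. The evaluations within each pass of Algorithms 1 and 2 are independent of each other. As in [3], they are assumed to be exact.

The constant $C_0$ that our proof produces is large, and we have not optimized it. It is not needed to run Algorithm 1 with a given budget $N$. For a numerical guarantee at moderate $n$, Theorem 3.3 is the more useful bound.

## 5. Conclusion

The singular values along the path of (1) can be tracked within squared error $\varepsilon$ using $O(1+\|\mathcal H(g_o)\|_*/\sqrt\varepsilon)$ grid points, whatever the size of the Hankel matrix. Up to an absolute constant, the upper and lower bounds differ only by the ratio $\|\mathcal H(g_o)\|_*/\|\mathcal H(g_o)\|_F$. We leave open how far this remaining gap can be narrowed.

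## 6. Appendix

We prove Theorem 2.1 by showing that $g$ is the sum of two exponentially decaying responses, one attached to each end of the index range. To do so, we minimize an auxiliary function over such responses. Its optimality conditions are then completed to a dual certificate for the full problem. Splitting a truncated Hankel operator into two ends and a middle is an idea used by Rochberg [8].

### 6.1. Notation and decay estimates

We identify a real sequence $u$ with the function $\sum_ku_kz^k$ on the unit circle. Thus $L^2$ and $H^2$ consist of two-sided and one-sided square summable real sequences. Put $\bar u(z)=u(1/z)$ and $\bar H^2=\{\bar u:u\in H^2\}$.

Polynomials of degree less than $N$ are identified with $\mathbb R^N$. The truncation of $H^2$ to $\mathbb R^N$ is $\Pi_N$, the reversal of $\mathbb R^N$ is $F_Nu=z^{N-1}\bar u$, and the backward shift on $H^2$ is $S$. We write $P_V$ for an orthogonal projector and $\|\cdot\|$ for the operator norm. All constants in $O(\cdot)$ are absolute.

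Let $\Gamma(h)=(h_{i+j})_{i,j\ge0}$, so that $u^T\Gamma(h)v=\langle h,uv\rangle$. The adjoints $\Gamma^*$ and $\mathcal H^*$ sum antidiagonals, and send $uv^T$ to $uv$.

Let $\theta=\prod_{i=1}^r(z-a_i)/(1-\bar a_iz)$, with $|a_i|<1$, be a Blaschke product with real coefficients. Define

$$K_\theta:=H^2\ominus\theta H^2=\Big\{\frac{c}{\prod_i(1-\bar a_iz)}:\deg c<r\Big\},\qquad\Phi(\theta):=\sum_{i=1}^r\frac1{1-|a_i|}\ge r.$$

The space $K_\theta$ is $S$-invariant, and the eigenvalues of $S$ on it are the $a_i$. Moreover $K_\theta K_\theta\subset K_{\theta^2}$ and $K_\theta+K_{\theta'}\subset K_{\theta\theta'}$.

By Kronecker's theorem [9, Ch. 1], if $h\in H^2$ and $\Gamma(h)$ has finite rank, then its range is $K_\theta$ for some such $\theta$. We then put $\Phi(h):=\Phi(\theta)$. Conversely, if $h\in K_\theta$, then $\Gamma(h)$ has range in $K_\theta$ and $\Phi(h)\le\Phi(\theta)$.

For $x=(h_1,h_2)\in H^2\oplus H^2$, put

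$$\Gamma(x)=\Gamma(h_1)\oplus\Gamma(h_2),\qquad\Phi(x)=\Phi(h_1)+\Phi(h_2),\qquad T_Nx=\Pi_Nh_1+F_N\Pi_Nh_2.$$

Then $\|T_N\|\le\sqrt2$, and comparison of entries gives

$$\mathcal H(T_nx)=T_p\Gamma(x)T_p^T. \tag{14}$$

Part (ii) of the following lemma is a form of the classical Bernstein inequality for rational functions.

**Lemma 6.1.** *Let $\Phi=\Phi(\theta)$.*

1. *For $N\ge16\Phi$, $\tau_N(\theta):=\|(I-\Pi_N)P_{K_\theta}\|_F\le3\Phi/N$.*
2. *For $h\in K_\theta$, $\|\Gamma(h)\|_F^2\le23\Phi\|h\|_2^2$.*
3. *For $N\ge40\Phi$, $\sqrt N\|(I-\Pi_N)\theta\|_2+\|(I-\Pi_N)\theta\|_\infty=O(\Phi/N)$.*
4. *For $N\ge40\Phi$ and $\theta=\theta_1\theta_2$, the restriction $Q$ of $T_N$ to $K_{\theta_1}\oplus K_{\theta_2}$ satisfies $\|Q^TQ-I\|_F=O(\Phi/N)$.*

We refer to these parts as (i)–(iv).

*Proof.* We may assume $\theta\ne1$, so that $\Phi\ge1$.

(i) Order the zeros so that $d_j=1-|a_j|$ is nonincreasing. The complexification of $K_\theta$ has the orthonormal Takenaka–Malmquist basis

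$$w_j=\frac{\sqrt{1-|a_j|^2}}{1-\bar a_jz}\prod_{i<j}\frac{z-a_i}{1-\bar a_iz}.$$

Let $\rho=1+d_j/2$, so that $1-|a_i|\rho\ge d_i/2$ for $i\le j$. On $|z|=\rho$, the $i$th factor of the product has modulus at most $(\rho-|a_i|)/(1-|a_i|\rho)\le1+2d_j/d_i$. The leading fraction has mean square $(1-|a_j|^2)/(1-|a_j|^2\rho^2)\le2$ there. Since $\rho^2\ge e^{0.8d_j}$, Parseval's identity gives

$$\|(I-\Pi_N)w_j\|_2^2\le2e^{4d_j\Phi-0.8d_jN}\le2e^{-d_jN/2}\le9/(d_jN)^2.$$

Summing over $j$ proves (i).

(ii) We have $\|\Gamma(h)\|_F^2=\sum_{k\ge0}\|S^kh\|_2^2$. For $N=\lceil16\Phi\rceil\le17\Phi$, part (i) shows that $S^N$ has norm at most $1/2$ on $K_\theta$. The sum is therefore at most $\frac43N\|h\|_2^2$.

(iii) Let $\theta[j]$ denote the $j$th coefficient of $\theta$. The $k$th diagonal entry of $P_{K_\theta}$ is $\sum_{j>k}\theta[j]^2$. With $N'=\lfloor N/2\rfloor$, this gives

$$\tau_{N'}(\theta)^2=\sum_{j>N'}(j-N')\theta[j]^2\ge\frac N2\|(I-\Pi_N)\theta\|_2^2,$$

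and the first estimate follows from (i). By that estimate and Cauchy–Schwarz, the sum of $|\theta[j]|$ over $2^lN\le j<2^{l+1}N$ is $O(2^{-l}\Phi/N)$. Summing over $l\ge0$ gives the second estimate.

(iv) The diagonal blocks of $Q^TQ-I$ are compressions of $\Pi_N-I$, and have Frobenius norm at most $\tau_N(\theta_j)$. The off-diagonal blocks pair coefficient $k$ of one component with coefficient $N-1-k$ of the other. One of these indices is at least $N'$, so each block has Frobenius norm at most $\tau_{N'}(\theta_1)+\tau_{N'}(\theta_2)$. ∎

### 6.2. An auxiliary cost function

Fix $\alpha=1/400$, and let $\varphi(s)=\operatorname{sgn}(s)\min\{1,\alpha+|s|\}$, with $\varphi(0)=0$. For symmetric $X$ of finite rank, define

$$\Psi(X)=\sum_i\int_0^{\sigma_i(X)}\varphi(s)\,ds.$$

This function is convex, increasing in the singular values, and 1-Lipschitz in the nuclear norm. In finite dimension it equals $\alpha\|X\|_*$ plus the trace of a $C^1$ function of $X$. Its one-sided derivative in a symmetric direction $Z$ is therefore

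$$\Psi'(X;Z)=\langle\varphi(X),Z\rangle+\alpha\|P_{\ker X}ZP_{\ker X}\|_*. \tag{15}$$

The next lemma adapts Li's multiplicative perturbation argument for the polar factor [10].

**Lemma 6.2.** *Let $Q$ be a matrix with $\|Q^TQ-I\|_F\le\kappa\le1/2$. For all symmetric $X$,*

$$\|\varphi(QXQ^T)-Q\varphi(X)Q^T\|_F=O(\kappa).$$

*Moreover, $X\mapsto\Psi(QXQ^T)-\Psi(X)$ is $O(\kappa)$-Lipschitz in the Frobenius norm.*

*Proof.* For real $a,b$ we have

$$|\varphi(a)-\varphi(b)|(|a|+|b|)\le3|a-b|.$$

This is clear if $ab\le0$. If $0<b<a$, the left side vanishes for $b\ge1$, and is at most $(a-b)+2b(a-b)$ for $b<1$. The other cases follow by symmetry.

Write $Q=UD$, where $U^TU=I$ and $D=(Q^TQ)^{1/2}$. Then $\|D-I\|_F\le\kappa$ and $\|D^{-1}-I\|_F\le2\kappa$. The matrix $X'=DXD$ satisfies

$$X'-X=X'(I-D^{-1})+(D-I)X.$$

Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigenpairs of $X'$ and $X$. Multiplying the identity by $u_i^T$ and $v_j$, and using the scalar inequality, we get

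$$|\varphi(a_i)-\varphi(b_j)|\,|u_i^Tv_j|\le3|u_i^T(I-D^{-1})v_j|+3|u_i^T(D-I)v_j|.$$

Hence $\|\varphi(X')-\varphi(X)\|_F\le9\kappa$. The first assertion follows, because $\varphi(QXQ^T)=U\varphi(X')U^T$ and $\|\varphi(X)\|\le1$.

The function in the second assertion is locally Lipschitz. At every invertible $X$ its gradient is $D\varphi(X')D-\varphi(X)$, which has Frobenius norm $O(\kappa)$. Almost every $X$ is invertible, so the assertion follows. ∎

We now use the Hankel structure. The relation behind the next proof is the sign symmetry of balanced realizations [11]. Related identities for Hankel singular vectors underlie the work of Gérard and Grellier [12].

**Lemma 6.3.** *Let $h\in H^2$ be such that $\Gamma(h)$ has finite rank, and let $v=\Gamma^*(\varphi(\Gamma(h)))$. Then*

$$\|v\|_2^2\ge\alpha^2\Phi(h)/2. \tag{16}$$

*Moreover, there is a curve $h^{(s)}\in H^2$ with $\operatorname{rank}\Gamma(h^{(s)})\le\operatorname{rank}\Gamma(h)$ such that, as $s\downarrow0$,*

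$$\|h^{(s)}-h\|_2=s\|v\|_2+o(s),\qquad\Psi(\Gamma(h^{(s)}))=\Psi(\Gamma(h))-s\|v\|_2^2+o(s). \tag{17}$$

*Proof.* Write $\Gamma=\Gamma(h)=\sum_{i=1}^r\mu_iu_iu_i^T$, where $\mu_i\ne0$ and $(u_i)$ is an orthonormal basis of the range $K_\theta$. Then $v=\sum_i\varphi(\mu_i)u_i^2\in K_{\theta^2}$.

Let $A$ be the restriction of $S$ to $K_\theta$, written in this basis. Since $S^k\Gamma$ is symmetric, $\mu_j(A^k)_{ij}=\mu_i(A^k)_{ji}$. The coefficients of $z^k$ and $z^{-k}$ in $u_i\bar u_j$ are $(A^k)_{ji}$ and $(A^k)_{ij}$. Put $B_{ij}=|\mu_j/\mu_i|^{1/2}A_{ij}$, so that $B$ is diagonally similar to $A$. The constant coefficient of $(u_i\bar u_j)^2$ is

$$\langle u_i^2,u_j^2\rangle=\delta_{ij}+2\sum_{k\ge1}(A^k)_{ij}(A^k)_{ji}=\operatorname{sgn}(\mu_i\mu_j)\Big(\delta_{ij}+2\sum_{k\ge1}(B^k)_{ij}^2\Big).$$

Thus every term in the expansion of $\|v\|_2^2$ is nonnegative. Schur's inequality $\|B^k\|_F^2\ge\sum_i|a_i|^{2k}$ gives

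$$\|v\|_2^2\ge\alpha^2\Big(r+2\sum_{k\ge1}\|B^k\|_F^2\Big)\ge\alpha^2\sum_i\frac{1+|a_i|^2}{1-|a_i|^2}\ge\frac{\alpha^2}2\Phi(h).$$

To construct the curve, let $D_s=I-s\varphi(\Gamma)\Gamma^{-1}$ on $K_\theta$, and set

$$h^{(s)}_k=\langle1,(D_sA)^kD_sh\rangle.$$

This is a realization of order $r$, and $h^{(0)}=h$. Since $A^jh=\Gamma z^j$, the derivative of $h_k^{(s)}$ at $s=0$ is $-\sum_{i+j=k}\varphi(\Gamma)_{ij}=-v_k$.

For small $s$ the realization is stable, and the coefficients and their first two $s$-derivatives decay geometrically, uniformly in $s$. Hence $h^{(s)}=h-sv+o(s)$ in the norm $\sum_k(k+1)|h_k|$, which dominates both $\|h\|_2$ and $\|\Gamma(h)\|_*$.

It remains to apply (15) on $K_{\theta^2}$ with $Z=-\Gamma(v)$. The first term is $-\|v\|_2^2$. The second vanishes, because $\ker\Gamma=\theta H^2$ and $v\perp\theta^2H^2$. ∎

### 6.3. Completing a dual certificate

From now on, $\gamma>0$ is a sufficiently small absolute constant, and the constants in $O(\cdot)$ do not depend on it. In this subsection, $m\ge1$ is an integer and

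$$\Phi(\theta_1)+\Phi(\theta_2)\le m\le\gamma p.$$

For $p/2\le N\le p$, put $\omega_N=z^{N-1}\bar\theta_2$ and

$$V_N=\theta_1H^2\cap\omega_N\bar H^2,\qquad V_N^{(2)}=\theta_1^2H^2\cap\omega_N^2\bar H^2.$$

Equivalently,

$$V_N=\mathbb R^N\ominus T_N(K_{\theta_1}\oplus K_{\theta_2}),\qquad V_N^{(2)}=\mathbb R^{2N-1}\ominus T_{2N-1}(K_{\theta_1^2}\oplus K_{\theta_2^2}). \tag{18}$$

We have $V_NV_N\subset V_N^{(2)}$, and $z^jV_N\subset V_p$ for $0\le j\le p-N$. Reversal exchanges the roles of $\theta_1$ and $\theta_2$.

**Lemma 6.4.** *There are $b,b'\in V_N$ with $\|b-\theta_1\|_\infty\le1/2$ and $\|b'-\omega_N\|_\infty\le1/2$, such that every $w\in V_N^{(2)}$ can be written as*

$$w=bc+b'c',\qquad c,c'\in V_N,\qquad\|c\|_2,\|c'\|_2\le2\|w\|_2.$$

*Proof.* Let $\mathcal A=\theta_1H^2$, $\mathcal B_N=\omega_N\bar H^2$ and $\theta=\theta_1\theta_2$. Taking complements in $L^2$, we have

$$\theta_2\mathcal A^\perp=\bar z\bar H^2\oplus K_\theta,\qquad\theta_2\mathcal B_N^\perp=z^NH^2.$$

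By Lemma 6.1(i), unit vectors in $\mathcal A^\perp$ and $\mathcal B_N^\perp$ have inner product $O(\gamma)$. The same holds with $N-1$ in place of $N$. Consequently $V_N^\perp=\mathcal A^\perp+\mathcal B_N^\perp$, and the two components of a unit vector in this sum have norm at most 2. By duality,

$$\operatorname{dist}(u,V_N)\le2\operatorname{dist}(u,\mathcal A)+2\operatorname{dist}(u,\mathcal B_N)\qquad(u\in L^2). \tag{19}$$

Set $b=P_{V_N}\theta_1$. We have $\theta_1\in\mathcal A$ and $\operatorname{dist}(\theta_1,\mathcal B_N)=\|(I-\Pi_N)\theta\|_2$. By (19) and Lemma 6.1(iii), $\|b-\theta_1\|_2=O(\gamma/\sqrt N)$. Therefore

$$\|b-\theta_1\|_\infty\le\sqrt N\|b-\Pi_N\theta_1\|_2+\|(I-\Pi_N)\theta_1\|_\infty=O(\gamma).$$

By reversal, there is also $b'\in V_N$ with $\|b'-\omega_N\|_\infty=O(\gamma)$.

Given $w\in V_N^{(2)}$, split $w/(\theta_1\omega_N)=w_-+w_+$, with $w_-\in\bar z\bar H^2$ and $w_+\in H^2$. Then $w=\theta_1c_0+\omega_Nc_0'$, where

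$$c_0=\omega_Nw_-=w/\theta_1-\omega_Nw_+,\qquad c_0'=\theta_1w_+=w/\omega_N-\theta_1w_-.$$

Here $c_0\in\mathcal B_N$, $w/\theta_1\in\mathcal A$ and $\omega_Nw_+\in\mathcal B_{N-1}^\perp$. Hence (19) gives $\operatorname{dist}(c_0,V_N)=O(\gamma)\|w\|_2$. Likewise $c_0'\in\mathcal A$, $w/\omega_N\in\mathcal B_N$ and $\theta_1w_-\in\mathcal A^\perp$, so the same bound holds for $c_0'$.

The projections $c_1,c_1'$ of $c_0,c_0'$ onto $V_N$ have norm at most $\|w\|_2$. The residual $w-bc_1-b'c_1'$ lies in $V_N^{(2)}$ and has norm $O(\gamma)\|w\|_2\le\|w\|_2/2$. Repeating the construction on the residual and summing the geometric series proves the lemma. ∎

**Lemma 6.5.** *Let $\ell\in V_p^{(2)}$. Suppose that, for all polynomials $c$ of degree less than $2m$,*

$$|\langle\ell,\theta_1^2c\rangle|\le\alpha\|\Gamma(c)\|_*,\qquad|\langle F_n\ell,\theta_2^2c\rangle|\le\alpha\|\Gamma(c)\|_*. \tag{20}$$

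*Then $\ell=\mathcal H^*(W)$ for a matrix $W=P_{V_p}WP_{V_p}$ with*

$$\|W\|\le96\alpha+264\|\ell\|_2/\sqrt m.$$

*Proof.* Let $M_u$ denote multiplication by $u$ on $H^2$. Then $\|M_u\|=\|u\|_\infty$ and $\Gamma^*(M_uYM_u^T)=u^2\Gamma^*(Y)$.

*The ends.* Take $b$ from Lemma 6.4 with $N=p-2m$. The function $\beta=b/\theta_1$ is analytic in the disc and satisfies $\|\beta-1\|_\infty\le1/2$. Hence $\|M_b\|\le2$ and $\|M_{1/\beta}\|\le2$.

By (20) and the Hahn–Banach theorem, there is a $2m\times2m$ matrix $Y$ with $\|Y\|\le\alpha$ such that $\Gamma^*(Y)$ and $\ell/\theta_1^2$ have the same first $2m$ coefficients. Then $Y'=M_{1/\beta}YM_{1/\beta}^T$ has norm at most $4\alpha$, and $\Gamma^*(Y')$ has the same first $2m$ coefficients as $\ell/b^2$.

Let $D$ multiply the $k$th coefficient by $d_k=\min\{1,(2-k/m)_+\}$. The $d_k$ are Fourier coefficients of a de la Vallée Poussin kernel, whose $L^1$ norm is at most 3. The matrix $Y''=(d_{i+j}Y'_{ij})$ is the integral of $(\xi^iY'_{ij}\xi^j)$ against this kernel over $|\xi|=1$. Thus $\|Y''\|\le12\alpha$. Furthermore, $Y''$ is supported on $i+j<2m$, and $\Gamma^*(Y'')=D(\ell/b^2)$.

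The matrix $W_1=M_bY''M_b^T$ has its rows and columns in $V_p$, and $\|W_1\|\le48\alpha$. Its antidiagonal sum $\ell_1=b^2D(\ell/b^2)$ satisfies

$$\|\ell_1\|_2\le16\|\ell\|_2,\qquad\ell-\ell_1\in z^m\theta_1^2H^2,\qquad\ell_1\in z^{2m}\omega_{p-2m}^2\bar H^2\subset z^{-m}\omega_p^2\bar H^2.$$

The reversed construction gives $W_2$ and $\ell_2$ with the same norm bounds, and with $\ell-\ell_2\in z^{-m}\omega_p^2\bar H^2$ and $\ell_2\in z^m\theta_1^2H^2$. It follows that

$$\ell-\ell_1-\ell_2=z^mw,\qquad w\in V_{p-m}^{(2)},\qquad\|w\|_2\le33\|\ell\|_2.$$

*The middle.* Apply Lemma 6.4 again, now with $N=p-m$, to write $w=bc+b'c'$. Define

$$W_3=\frac1{m+1}\sum_{j=0}^m\Big[(z^jb)(z^{m-j}c)^T+(z^jb')(z^{m-j}c')^T\Big].$$

Its rows and columns lie in $V_p$, and $\mathcal H^*(W_3)=z^mw$. The sum of the first terms equals $M_b$ times a matrix with $m+1$ nonzero rows, each of norm $\|c\|_2$. Its norm is therefore at most $4\sqrt{m+1}\,\|w\|_2$. The same holds for the second terms, so $\|W_3\|\le8\|w\|_2/\sqrt m$. Take $W=W_1+W_2+W_3$. ∎

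### 6.4. Proof of Theorem 2.1

We prove the theorem with $C_0=2/\gamma^2$. Put $m=\lceil R^2/\gamma\rceil$. Since $R\ge1$, we have $R^2\le\gamma m\le2R^2$.

If $m>\gamma p$, then $p\le C_0R^2$, and (5) follows from (4). Assume therefore that $m\le\gamma p$. We will show that

$$g=T_nx\quad\text{for some $x$ with }\Phi(x)\le2m. \tag{21}$$

**Step 1: a restricted problem.** Choose $y\in\partial f(g)$ with $\|y\|_2\le R$, and let $0<\zeta<1$. On $\mathcal G=\{x:\Phi(x)\le4m\}$, consider

$$\mathcal L(x)=\Psi(\mathcal H(T_nx))-(1-\zeta)\langle y,T_nx\rangle.$$

We have $\Psi(X)\ge\|X\|_*-p/2$ for $p\times p$ matrices, and $\langle y,\cdot\rangle\le f$. Together with (4) and Lemma 6.1(iv), this gives $\mathcal L(x)\ge\zeta\|x\|_2/2-p/2$ on $\mathcal G$.

A sequence of Blaschke products with bounded $\Phi$ has a subsequence of constant degree whose zeros converge inside the disc. Along this subsequence, $\Phi$ converges and the projectors $P_{K_\theta}$ converge in norm. Hence $\mathcal G$ meets every closed ball in a compact set, and $\mathcal L$ has a minimizer $x^\star=(h_1,h_2)$ on $\mathcal G$.

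**Step 2: the constraint is not active.** We use a penalization in the manner of Ekeland [13]. Write $\mathcal L(x)=\Psi(\Gamma(x))+\Delta(x)$.

Any two points $x,x'\in\mathcal G$ lie in a common space $K_\vartheta\oplus K_{\vartheta'}$ with $\Phi(\vartheta\vartheta')\le8m$. Applying (14), Lemma 6.1(ii) and (iv), and Lemma 6.2 on this space, we obtain

$$|\Delta(x)-\Delta(x')|\le O(m/p)\|\Gamma(x-x')\|_F+\sqrt2R\|x-x'\|_2\le L\|x-x'\|_2, \tag{22}$$

where $0<L=O(\sqrt{\gamma m})$.

Let $\hat x$ minimize

$$\Psi(\Gamma(x))+2L\|x-x^\star\|_2$$

over all $x\in H^2\oplus H^2$ with $\operatorname{rank}\Gamma(x)\le4m$. This set contains $x^\star$, and it is weakly closed because it is defined by the vanishing of minors. The objective is coercive. It is also weakly lower semicontinuous, because $\Psi(\Gamma(x))$ is the supremum of the values of $\Psi$ on finite sections. So $\hat x$ exists.

Let $v_1,v_2$ be the vectors that Lemma 6.3 associates with the components of $\hat x$. Moving one component along the curve in (17) gives $\|v_j\|_2\le2L$. By (16),

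$$\Phi(\hat x)\le16L^2/\alpha^2=O(\gamma m)\le m.$$

In particular $\hat x\in\mathcal G$. The minimality of $\hat x$ and (22) now give

$$\mathcal L(\hat x)\le\mathcal L(x^\star)-L\|\hat x-x^\star\|_2.$$

Hence $\hat x=x^\star$, and so

$$\Phi(x^\star)\le m,\qquad\|\Gamma^*(\varphi(\Gamma(h_j)))\|_2\le2L\quad(j=1,2). \tag{23}$$

**Step 3: the certificate.** Let $K_{\theta_j}$ be the range of $\Gamma(h_j)$, and use the notation of Section 6.3. Put

$$X=\mathcal H(T_nx^\star),\qquad P=P_{V_p},\qquad\ell=(1-\zeta)y-\mathcal H^*(\varphi(X)).$$

On $K_{\theta_1}\oplus K_{\theta_2}$, the map $T_p$ is injective and $\Gamma(x^\star)$ is invertible. By (14) and (18), $\ker X=V_p$.

For $e\in K_{z^{2m}\theta_1^2}$ and any real $s$, the point $x^\star+s(e,0)$ lies in $\mathcal G$, since $2m+2\Phi(\theta_1)+\Phi(\theta_2)\le4m$. The minimality of $x^\star$ and (15) give

$$|\langle\ell,e\rangle|\le\alpha\|P\Gamma(e)P\|_*. \tag{24}$$

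Recall that $V_p\subset\theta_1H^2$. For $e\in K_{\theta_1^2}$ the right side of (24) vanishes, so $\ell\in\theta_1^2H^2$. For $e=\theta_1^2c$ with $\deg c<2m$, the compression of $\Gamma(e)$ to $\theta_1H^2$ is orthogonally equivalent to $\Gamma(c)$. The right side of (24) is then at most $\alpha\|\Gamma(c)\|_*$. Varying the second component in the same way, we conclude that $\ell\in V_p^{(2)}$ and that (20) holds.

Next we bound $\|\ell\|_2$. Let $Y_j=\varphi(\Gamma(h_j))$. By Lemmas 6.1(iv) and 6.2, $\varphi(X)$ differs by $O(m/p)$ in Frobenius norm from

$$\Pi_pY_1\Pi_p+F_p\Pi_pY_2\Pi_pF_p.$$

Also $\|Y_j-\Pi_pY_j\Pi_p\|_F\le2\tau_p(\theta_j)=O(m/p)$. The map that sums the first $n$ antidiagonals has norm $\sqrt n$ from the Frobenius norm to the Euclidean norm. Therefore (23) gives

$$\|\ell\|_2\le R+4L+O(m/\sqrt p)=O(\sqrt{\gamma m}).$$

Lemma 6.5 now provides $W=PWP$ such that

$$(1-\zeta)y=\mathcal H^*(\varphi(X)+W),\qquad\|W\|\le0.24+O(\sqrt\gamma)\le\tfrac12. \tag{25}$$

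**Step 4: passing to the limit.** The matrix $\varphi(X)$ has norm at most one and is supported on the range of $P^\perp=I-P$. Pair (25) with $g$. Deleting off-diagonal blocks does not increase the nuclear norm, so

$$(1-\zeta)f(g)\le\|P^\perp\mathcal H(g)P^\perp\|_*+\tfrac12\|P\mathcal H(g)P\|_*\le f(g)-\tfrac12\|P\mathcal H(g)P\|_*.$$

Thus $\|P\mathcal H(g)P\|_*\le2\zeta f(g)$.

Let $\zeta\to0$ along a sequence for which $\theta_1$ and $\theta_2$ have constant degrees and convergent zeros. The limits satisfy $\Phi(\theta_1)+\Phi(\theta_2)\le m$. By Lemma 6.1(iv), $T_p$ is still injective on the limiting space $K_{\theta_1}\oplus K_{\theta_2}$. Hence $P$ converges to the projector onto the limiting space $V_p$, and

$$\langle g,uv\rangle=u^T\mathcal H(g)v=0\qquad(u,v\in V_p).$$

By Lemma 6.4, these products span $V_p^{(2)}$. So (18) gives $g\in T_n(K_{\theta_1^2}\oplus K_{\theta_2^2})$, which proves (21).

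**Step 5: conclusion.** By (14) and (21), $\operatorname{rank}\mathcal H(g)\le2m$. Applying (21) to $\tilde g$ as well, we get $g-\tilde g=T_nx$ with $\Phi(x)\le4m$. Lemma 6.1(iv) gives $\|x\|_2^2\le2\|g-\tilde g\|_2^2$. By (14) and Lemma 6.1(ii),

$$\|\mathcal H(g-\tilde g)\|_F^2\le4\|\Gamma(x)\|_F^2\le368m\|x\|_2^2\le736m\|g-\tilde g\|_2^2.$$

For $\gamma\le1/736$ we have $736m\le C_0R^2$, and (5) follows. ∎
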